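# On robust approximate recovery of sparse vectors from mixture of responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of $\ell$ unknown $k$-sparse unit vectors in $\mathbb R^n$ is observed through queries. Each query is answered with the sign of its inner product with a random member of the family, and an adversary then flips a fraction $\tau$ of the answers. Polyanskii (2021) asked for an algorithm that approximately recovers the family in this setting without structural assumptions. We give such an algorithm and show that the largest noise level at which non-adaptive queries can achieve precision $\epsilon$ is $(\epsilon/\ell)^{1+o(1)}$. For every fixed $\delta>0$, our algorithm runs in polynomial time, asks $\tilde{\mathcal O}(\ell^{2+\delta}(k+\ell)/\epsilon)$ non-adaptive queries, and tolerates $\tau=\tilde\Omega(\epsilon/\ell^{1+\delta})$. It recovers, with multiplicity, every vector that has no nearly opposite partner in the family. This exception cannot be avoided. The transition is all-or-nothing: for $k\ge\log\ell$ and $\tau=\epsilon/\ell^{1-\delta}$, no non-adaptive algorithm can find even one of the vectors in the worst case.

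## 1 Introduction

In 1-bit compressed sensing [2], a sparse unit vector is reconstructed from the signs of linear measurements. Up to logarithmic factors, $k/\epsilon$ measurements determine a $k$-sparse vector with precision $\epsilon$ [9]. The effect of adversarial noise is also well understood [16, 13]. Flipping a fraction $\tau$ of the signs causes an error of order $\tau$, again up to logarithmic factors, even for efficient decoders [13].

We study the mixture version of this problem, introduced by Gandikota, Mazumdar and Pal [7]. There are now $\ell$ unknown vectors. Each response comes from one of them, chosen at random, and the learner is not told which. We ask how much adversarial noise can be tolerated when all the vectors have to be recovered.

When the queries are Gaussian samples that the learner does not choose, the model is known as a mixture of linear classifiers. If the vectors and their negatives are pairwise $\Delta$-separated, they can be learned in time $n^{\mathcal O(\log\ell/\Delta^2)}$ [3], and statistical query algorithms need superpolynomial time [6]. It is also shown in [6] that such a separated mixture is at distance $\Omega(\Delta/\ell)$ from pure noise.

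The work closest to ours is that of Polyanskii [17], who added adversarial noise to the query model and showed that the *supports* can still be recovered. The algorithms of [7, 17] for the *vectors* require noiseless responses and conditions on the supports. Their non-adaptive versions also use exponentially many queries (cf. Table 1). Robust approximate recovery without assumptions is singled out in [17] as a major open problem. The papers [8, 12] improve support recovery but do not treat this question.

### 1.1 Our contribution and technique

We solve this problem in polynomial time with the optimal noise exponent (Theorems 1 and 2). We assume nothing about the supports or the sizes of the entries, and the vectors may coincide or form arbitrary clusters.

The main difficulty is to get the multiplicities right. Smooth local tests reveal *where* the vectors are. However, they give only approximate local counts, and the errors can add up over as many as $\ell$ locations. We obtain exact counts instead, in three steps.

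1. In constant dimension, we write the signed indicator of an orthant as a combination of sign queries with polylogarithmic total weight. Orthant counts are integers, so rounding makes most of them exact in every small region. The formula is an explicit case of the inversion behind the Cramér–Wold theorem [5], which is unstable without a regularity condition [19].
2. We partition the space using independently perturbed boxes. The wrong counts then form small clusters, as in Beck's shattering argument [1]. The errors in each cluster sum to zero, and a maximum matching removes their effect.
3. We lift the low-dimensional solution to $\mathbb R^n$, one linear measurement at a time. Aligning low-dimensional projections is a known idea for other mixtures [14, 10].

One might expect a slightly stronger adversary to hide only a few vectors. We show that it can hide all of them (Theorem 3). The construction is a high-dimensional finite-field analogue of the lattices with small average half-space discrepancy of Chen and Travaglini [4]. See [15] for a recent use of such discrepancy bounds in optimal transport.

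### 1.2 Outline

Sec. 2 states the problem and Sec. 3 the results. Sec. 4 treats constant dimension, and Sec. 5 gives the general algorithm. The converse bounds are proved in Sec. 6, and Sec. 7 lists open questions. Two computational proofs are in the supplementary material.

## 2 Problem statement

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the base-two logarithm. We set $\mathrm{sign}(0)=1$. Inequalities between vectors are coordinatewise. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide polylogarithmic factors. In running times, real arithmetic and sampling from explicit one-dimensional distributions have unit cost.

Let $n\ge\max(k,2)$, and let $\mathcal B=\{\beta^{(1)},\dots,\beta^{(\ell)}\}$ be a multiset of $k$-sparse unit vectors in $\mathbb R^n$. The *clean response* to a query $x\in\mathbb R^n$ is $\mathrm{sign}\langle x,\beta\rangle$, where $\beta$ is drawn uniformly from $\mathcal B$, independently for each query. Its mean is $f(x)/\ell$, where

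$$f(x):=\sum_{i=1}^{\ell}\mathrm{sign}\langle x,\beta^{(i)}\rangle .$$

A non-adaptive algorithm chooses all $q$ queries in advance, possibly at random. An adversary sees $\mathcal B$, the queries and the clean responses, and flips at most $\tau q$ responses. The decoder may then use fresh random bits.

**Definition 1.** A vector $\beta\in\mathcal B$ is *$\epsilon$-masked* if $\|\beta+\beta'\|\le\epsilon$ for some $\beta'\in\mathcal B$.

**Problem 1** ($\tau$-robust $\epsilon$-approximate recovery). *Output $k$-sparse unit vectors $\tilde\beta^{(1)},\dots,\tilde\beta^{(\ell')}$ for which there is an injection $\iota:[\ell']\to[\ell]$ such that*

- *$\|\tilde\beta^{(j)}-\beta^{(\iota(j))}\|\le\epsilon$ for all $j\in[\ell']$;*
- *every $\beta^{(i)}$ with $i$ outside the image of $\iota$ is $\epsilon$-masked.*

If no vector is masked, then $\iota$ is a bijection, and this is Problem 2 of [17] with adversarial noise added.

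## 3 Our results

**Theorem 1** (Robust approximate recovery algorithm). *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $\epsilon\in(0,1]$ and*

$$\Lambda:=C\ell^{\delta}\log^{C}(2\ell/\epsilon),\qquad \tau\le\frac{\epsilon}{\ell\Lambda}.$$

*Then there is an algorithm that, for every family $\mathcal B$, solves Problem 1 with probability at least $0.9$. It runs in time $(n\ell/\epsilon)^{C}$ and uses at most*

$$\Lambda\cdot\frac{\ell^2(k\log n+\ell)}{\epsilon}$$

*non-adaptive queries. If no vector is $\epsilon$-masked, the success probability can be raised to $1-1/n$ with $\mathcal O(\log n)$ times as many queries.*

| Result | Queries | Noise | Assumption for recovering all vectors |
|---|---|---|---|
| [7, Theorem 3] | $\tilde{\mathcal O}(\ell^{\ell+3}k^{\ell+2}/\epsilon)$ | $0$ | each vector has a private coordinate |
| [17, Theorem 3] | $\tilde{\mathcal O}(k^2\ell^3\max(2e\ell,2ek)^{\min(k,\ell)}/\epsilon)$ | $0$ | incomparable supports, bounded entries |
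| Theorem 1 | $\tilde{\mathcal O}(\ell^{2+\delta}(k+\ell)/\epsilon)$ | $\tilde\Omega(\epsilon/\ell^{1+\delta})$ | no $\epsilon$-masked vector |

Table 1: Non-adaptive algorithms for approximate recovery.

**Remark 1.** Some exception for masked vectors is necessary (cf. [3, 6]). Let $\beta$ be uniform on the unit circle of a coordinate plane. Almost surely, the pair $\{\beta,-\beta\}$ gives responses whose law does not depend on $\beta$. Lemma 8 below shows that the adversary can erase a pair with $\|\beta+\beta'\|\ll\tau\ell$ in the same way. The support conditions of [7, 17] allow some nearly opposite pairs in the noiseless case, and on such families the guarantees in Table 1 are incomparable.

The next statement shows that the noise level in Theorem 1 is optimal up to the factor $\mathcal O(\Lambda)$. For $k\ge\ell$, the number of queries is also optimal up to $\mathcal O(\Lambda\log n)$.

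**Theorem 2** (Converse bounds). *Let $k\ge2$ and let $\epsilon$ be smaller than a suitable absolute constant. Suppose a non-adaptive algorithm solves Problem 1 with probability at least $2/3$ for all families without $\epsilon$-masked vectors.*

*(a) Then $\tau<100\epsilon/\ell$. If $\epsilon\ge1/\ell$, this also holds for adaptive algorithms.*

*(b) If $\ell\ge4$, then $q=\Omega(\ell^2k/\epsilon)$, even for $\tau=0$.*

Slightly above the threshold, nothing can be recovered.

**Theorem 3** (All-or-nothing transition). *For every $\delta\in(0,1)$ there are $\epsilon_0>0$ and $\ell_0$ with the following property. Let $\epsilon\le\epsilon_0$, $\ell\ge\ell_0$, $k\ge\log\ell$ and $\tau\ge\epsilon/\ell^{1-\delta}$. Consider any non-adaptive algorithm that asks any number of queries and outputs at most $\ell$ vectors. Then there are an adversary and a family with pairwise positive inner products such that, with probability at least $1-\ell^{-\delta/3}$, no output vector is within $\epsilon$ of any unknown vector.*

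## 4 Robust recovery in constant dimension

In Secs. 4 and 5, $d\ge3$ is a fixed odd integer, $r:=d-1$, and $\zeta\le10^{-3}$ is a fixed positive constant. The constants $C,c$ and those in $\mathcal O(\cdot)$ depend only on $d$ and $\zeta$, and may change between occurrences.

In this section the family consists of unit vectors $u^{(1)},\dots,u^{(\ell)}\in\mathbb R^d$. We assume $0<\tau\le1/(2\ell)$ and put $K:=\log(1/\tau)$.

### 4.1 Expressing an orthant through signs

For $z\in\mathbb R^d$, let $\chi(z):=\mathbb 1\{z>0\}-\mathbb 1\{z<0\}$. Call $z$ *$R$-balanced* if its entries are non-zero and $\max_j|z_j|\le R\min_j|z_j|$.

**Lemma 1** (Orthant formula). *For $R\ge1$, there are a number $1\le V=\mathcal O(\log^r(2\ell R))$ and an explicit distribution on $\mathbb R^d\times\{-1,1\}$ with the following property. If $N\ge C\ell^2V^2$ pairs $(g^{(\nu)},\sigma_\nu)$ are sampled from it independently, then with probability at least $1-\zeta$,*

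$$\Big|\frac VN\sum_{\nu=1}^N\sigma_\nu\,\mathrm{sign}\langle g^{(\nu)},z\rangle-\chi(z)\Big|\le\frac1{4\ell}\quad\text{for all $R$-balanced }z. \tag{1}$$

The proof is in Sec. A.1.

### 4.2 Estimating orthant counts

We work in a uniformly random orthonormal basis. For a small constant $c_0$, a union bound shows that with probability at least $1-\zeta$,

$$|u^{(i)}_h|\ge c_0/\ell\quad\text{and}\quad|u^{(i)}_h\pm u^{(i)}_j|\ge c_0/\ell\qquad\text{for all $i$ and all }h\ne j. \tag{2}$$

In *chart* $h\in[d]$, the vector $u^{(i)}$ is represented by the point $p^{(i)}=(u^{(i)}_j/u^{(i)}_h)_{j\ne h}\in\mathbb R^r$ and the sign $s_i=\mathrm{sign}(u^{(i)}_h)$. By (2), this point lies in the cube $Q:=(-1,1]^r$ for exactly one chart.

All charts are treated alike, so take $h=d$. For $v\in[-1,1]^r$, define the *orthant count*

$$F(v):=\sum_{i=1}^\ell s_i\,\mathbb 1\{p^{(i)}\le v\}.$$

Put $z^{(i)}(v):=u^{(i)}_d\cdot(v-p^{(i)},1)\in\mathbb R^d$. If these vectors have no zero entries, then $F(v)=\sum_i\chi(z^{(i)}(v))$. For $g=(g',g_d)\in\mathbb R^r\times\mathbb R$, we have

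$$\langle g,z^{(i)}(v)\rangle=\big\langle(-g',\,t(g,v)),\,u^{(i)}\big\rangle,\qquad t(g,v):=g_d+\langle g',v\rangle. \tag{3}$$

Thus the query that we need depends on $v$ only through one real number.

**The queries.** Let $M:=\lceil1/\tau\rceil$ and $R:=2\ell M/c_0$, so that $V=\mathcal O(K^r)$. Sample $N\ge C\ell^2K^{2d}$ pairs as in Lemma 1.

The *pattern* of $v$ is the word $\omega\in\{-1,1,*\}^r$ obtained by replacing every coordinate other than $\pm1$ with $*$. Fix $g=g^{(\nu)}$ and a pattern $\omega$, and let $W:=\sum_{j:\,\omega_j=*}|g_j|$. For $v$ with pattern $\omega$, the value $t(g,v)$ ranges over an interval of length $2W$. Split this interval into $M$ disjoint parts of equal length, and ask $(-g',t)$ once for the midpoint $t$ of each part. Over all charts, samples and patterns, this makes $d3^rNM$ queries.

Let $y_\nu(v)$ be the response received for the part containing $t(g,v)$. If $W=0$, the $M$ queries coincide, and $y_\nu(v)$ denotes the average of their responses. Our estimate is

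$$\tilde F(v):=\mathrm{round}\Big(\frac{V\ell}N\sum_{\nu=1}^N\sigma_\nu y_\nu(v)\Big). \tag{4}$$

**Definition 2.** A *$\rho$-random corner* is a random point of $[-1,1]^r$ with independent coordinates, each of which is either a constant $\pm1$ or uniform on an interval of length $\rho$.

**Lemma 2** (Orthant count estimator). *With probability at least $1-3\zeta$ over the queries and the clean responses, (2) holds and the following is true. For every admissible set of flips, every chart, every $\rho\le1$ and every $\rho$-random corner $v$,*

$$\Pr_v\{\tilde F(v)\ne F(v)\}\le CK^r\ell\tau/\rho .$$

*Proof.* Assume (1) and (2). We bound four sources of error in the quantity that is rounded in (4).

*Sampling.* For fixed $v$, the clean values $y_\nu(v)$ are independent and lie in $[-1,1]$. By Hoeffding's inequality, the clean quantity differs from its mean by more than $1/8$ with probability at most $2\exp(-N/(128V^2\ell^2))$. For a given chart and pattern, the parts selected by $v$ are determined by its position in an arrangement of at most $NM$ hyperplanes. Hence there are $\mathcal O((NM)^r)$ selections. By the choice of $N$, with probability at least $1-\zeta$ this error is at most $1/8$ for all $v$.

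*The orthant formula.* Suppose all $z^{(i)}(v)$ are $R$-balanced. Then (1) and (3) give

$$\Big|\frac VN\sum_\nu\sigma_\nu f\big(-g^{(\nu)\prime},\,t(g^{(\nu)},v)\big)-F(v)\Big|\le\frac14 .$$

The entries of $z^{(i)}(v)$ have absolute value at most $2$. By (2), they have absolute value at least $c_0/(\ell M)=2/R$, unless $|v_j-p^{(i)}_j|<1/M$ for a non-constant coordinate $j$. So balance fails with probability at most $2r\ell/(\rho M)$.

*Moving to midpoints.* If $W>0$, some non-constant coordinate has $|g_j|\ge W/r$, so the density of $t(g,v)$ is at most $r/(\rho W)$. Each part is therefore selected with probability at most $2r/(\rho M)$. The function $t\mapsto\mathrm{sign}\langle(-g',t),u^{(i)}\rangle$ is monotone, so it is non-constant on at most one part. The expected absolute error from using midpoints is thus at most $4rV\ell/(\rho M)$.

*Flips.* By the same bound on the selection probability, one flip causes an expected absolute error of at most $\frac{2V\ell}{N}\cdot\frac{2r}{\rho M}$. This is also true when $W=0$. There are at most $\tau d3^rNM$ flips, so their total expected effect is $\mathcal O(V\ell\tau/\rho)$.

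By Markov's inequality and $1/M\le\tau$, the last two errors sum to less than $1/8$ except with probability $\mathcal O(V\ell\tau/\rho)$. If this happens and balance holds, the total error is below $1/2$, and rounding gives $F(v)$. $\square$

### 4.3 From orthant counts to points

The decoder does not know which values of $\tilde F$ are wrong. The next lemma shows that it does not need to.

**Lemma 3.** *Let $1/\rho$ be an integer with $\log(2/\rho)\le K$. Suppose $\tilde F$ is integer-valued and $\Pr\{\tilde F(v)\ne F(v)\}\le p_0:=cK^{-C}$ for every $\rho$-random corner. Then a randomized algorithm with access to $\tilde F$ outputs a list of signed points for which, with probability at least $1-\zeta/d$, the following hold.*

1. *There is a sign-preserving injection from the list to the points $p^{(i)}\in Q$ that moves every point by $\mathcal O(K^2\rho)$.*
2. *Every $p^{(i)}\in Q$ missed by the injection is within $\mathcal O(K^2\rho)$ of a point $p^{(i')}$ of the opposite sign.*

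*The running time is polynomial in $1/\rho$ and $\max|\tilde F|$.*

*Proof.* **The algorithm.** Divide $Q$ into $(2/\rho)^r$ half-open cubic cells of side $\rho$. The distance between two cells is the maximum-norm distance between their integer indices.

For each cell $a$, form a half-open box $B_a$ by pushing each facet of $a$ outwards by an independent uniform amount in $(0,\rho)$. Facets on the boundary of $Q$ stay in place. Order the cells and set $P_a:=B_a\setminus\bigcup_{b<a}B_b$. The sets $P_a$ partition $Q$.

Only boxes $B_b$ with $b$ at distance at most $2$ from $a$ can meet $B_a$. Let $\mathcal V_a$ consist of all points whose $j$-th coordinate, for every $j$, is an endpoint of the $j$-th side of one of these boxes. This is a list of $\mathcal O(1)$ points, each of which is a $\rho$-random corner. Inclusion–exclusion gives integers $c_a(v)=\mathcal O(1)$ with

$$\mathbb 1\{p\in P_a\}=\sum_{v\in\mathcal V_a}c_a(v)\,\mathbb 1\{p\le v\}\qquad\text{for all }p\in\mathbb R^r .$$

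Hence $Z_a:=\sum_vc_a(v)F(v)$ is the sum of the signs of the points in $P_a$.

The algorithm computes $\tilde Z_a:=\sum_vc_a(v)\tilde F(v)$ and places $|\tilde Z_a|$ *tokens* with the sign of $\tilde Z_a$ at the center of $a$. Let $T:=\lceil rK+\log(d/\zeta)\rceil$. The algorithm finds a maximum matching among the pairs of opposite tokens at distance at most $6T$. It outputs the unmatched tokens.

**Bad cells form small clusters.** Call $a$ *bad* if $\tilde F(v)\ne F(v)$ for some $v\in\mathcal V_a$, and *good* otherwise. A cell is bad with probability at most $C'p_0$ for a constant $C'$. These events are independent for cells at pairwise distance at least $5$.

A *$D$-cluster* is a connected component of the graph that joins bad cells at distance at most $D$. If a $6T$-cluster has $T$ or more cells, it contains a connected set of exactly $T$ cells. Encoding such a set by a walk around a spanning tree, we see that there are at most $(2/\rho)^r(12T+1)^{2rT}$ candidates. Each contains at least $T/9^r$ cells at pairwise distance at least $5$. So such a cluster exists with probability at most

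$$(2/\rho)^r\Big((12T+1)^{2r}(C'p_0)^{9^{-r}}\Big)^T\le(2/\rho)^r2^{-T}\le\zeta/d,$$

for a suitable choice of the constants in $p_0$. Assume from now on that there is none. Then $6$-clusters have diameter at most $6T$, and $6T$-clusters have diameter at most $6T^2$.

**Errors cancel in each cluster.** We claim that

$$\sum_{a\in U'}\tilde Z_a=\sum_{a\in U'}Z_a\qquad\text{for every $6$-cluster }U'. \tag{5}$$

The functions $p\mapsto\mathbb 1\{p\le v\}$ are linearly independent, and the indicators of the sets $P_a$ sum to that of $Q$. Therefore $\sum_ac_a(v)=0$ unless $v$ is a vertex of $Q$.

Now let $\tilde F(v)\ne F(v)$. Then $v$ is not a vertex of $Q$, because a vertex is a constant corner and $p_0<1$. All cells $a$ with $v\in\mathcal V_a$ are bad and lie at pairwise distance at most $6$, so they belong to one $6$-cluster. Thus $\sum_{a\in U'}c_a(v)=0$ for every $U'$, which proves (5).

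**The matching.** In each $P_a$, select $|Z_a|$ points with the sign of $Z_a$, and call them *true tokens*. Every unselected point has a point of opposite sign in the same $P_a$. On good cells we identify the tokens with the true tokens.

For a $6T$-cluster $U$, let $X_U$ consist of the tokens on $U$ and their partners in the matching. A partner outside $U$ lies on a good cell. Let $Y_U$ consist of these outside partners and the true tokens of the cells of $U$. The sets $X_U$ are pairwise disjoint, and so are the sets $Y_U$. By (5), $X_U$ and $Y_U$ have the same sum of signs.

Replace the matching inside $X_U$ by one that matches as many tokens as possible within each $6$-cluster $U'\subseteq U$. This is allowed because $U'$ has diameter at most $6T$. By (5), it leaves $|\sum_{a\in U'}Z_a|\le\sum_{a\in U'}|Z_a|$ tokens unmatched on $U'$, and hence at most $|Y_U|$ tokens unmatched in $X_U$. Since our matching is maximum, $X_U$ contains at most $|Y_U|$ output tokens.

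These output tokens have the same sum of signs as $Y_U$. So they inject into $Y_U$ with signs preserved, and equally many positive and negative elements of $Y_U$ are missed. All elements of $X_U\cup Y_U$ lie within $\mathcal O(T^2\rho)$ of each other.

Finally, a token outside all the sets $X_U$ is a true token. It is either output, in which case we map it to itself, or matched to an opposite true token within $\mathcal O(T\rho)$. Both claims follow. $\square$

### 4.4 Two schemes in constant dimension

**Lemma 4** (Counting scheme). *Let $C\ell\tau K^C\le\eta\le1$ and $q\ge C\ell^2K^{2d}/\tau$. There is a non-adaptive scheme in $\mathbb R^d$ that uses between $q$ and $2q$ queries, runs in time polynomial in $q$, and has the following property. With probability at least $1-3\zeta$ over the queries and the clean responses, for every admissible set of flips, the decoder solves Problem 1 with precision $\eta$ with probability at least $1-\zeta$.*

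*Proof.* Use the queries of Sec. 4.2, with $N$ chosen to give the required number of queries. By Lemma 2, the hypothesis of Lemma 3 holds in every chart for some $\rho$ with $2\tau\le\rho=\mathcal O(\ell\tau K^{C'})$, where $C'$ is a constant. Note also that $|\tilde F|\le V\ell+1$.

Apply Lemma 3 in all $d$ charts. Turn an output point $p$ with sign $s$ in chart $h$ into a vector by inserting $1$ in position $h$, multiplying by $s$, and normalizing. Normalization is $1$-Lipschitz outside the open unit ball. So each output is within $\mathcal O(K^2\rho)\le\eta$ of its image under the injection, and each missed vector is $\eta$-masked. The injections combine because each vector lies in $Q$ for exactly one chart. $\square$

If multiplicities are not needed, fewer queries suffice.

**Lemma 5** (Detection scheme). *Consider $\ell$ unit vectors in $\mathbb R^{d+1}$. Let $C\ell^{1+1/d}\tau\le\eta\le1$ and $q\ge C\ell K/\tau$. From $q$ Gaussian queries one can compute, in time polynomial in $q$, a set $\mathcal S$ of unit vectors. With probability at least $1-\zeta$, for every admissible set of flips:*

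1. *each element of $\mathcal S$ is within $\eta$ of a vector of the family;*
2. *each vector of the family that is not $\eta$-masked is within $\eta$ of an element of $\mathcal S$.*

The proof is in Sec. A.2.

## 5 Robust approximate recovery

### 5.1 Projections and linear measurements

For each pair $i,i'\in[\ell]$, fix a two-dimensional subspace containing $\beta^{(i)}$ and $\beta^{(i')}$. Let $\mathcal P$ be the union of these planes.

**Lemma 6.** *Let $G\in\mathbb R^{d\times n}$ and $a\in\mathbb R^n$ have independent standard Gaussian entries, and let $\gamma:=c\ell^{-2/(d-1)}\le1$. Each of the following holds with probability at least $1-\zeta$:*

$$\gamma\|x\|\le\|Gx\|\le\|x\|/\gamma\quad\text{for all }x\in\mathcal P, \tag{6}$$

$$|\langle a,x\rangle|\le\|x\|/\gamma\quad\text{for all }x\in\mathcal P. \tag{7}$$

*Proof.* On one plane, $G$ acts as a $d\times2$ Gaussian matrix. If its least singular value is below $\gamma$, one column is within $\sqrt2\gamma$ of the span of the other. That distance is the norm of a Gaussian vector in $\mathbb R^{d-1}$, so the probability is $\mathcal O(\gamma^{d-1})$. The upper bounds fail with probability $\mathcal O(\gamma^{d-1})$ by Markov's inequality for the $(d-1)$-th moment. A union bound over the $\ell^2$ planes finishes the proof. $\square$

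We also use compressed sensing with gross errors.

**Lemma 7** ([11, Theorem 1.1]). *There are absolute constants $\alpha\in(0,1)$ and $C_0\ge1$ with the following property. Let $A$ be a $J\times n$ matrix, $J<n$, with independent $\mathcal N(0,1/J)$ entries, and let $\mu:=\ln(n/J)+1$. With probability $1-\mathcal O(e^{-\Omega(J)})$, the following holds simultaneously for all $y=Ab+e+w$ such that $b$ is $(\alpha J/\mu)$-sparse, $e$ is $\alpha J$-sparse, and $\|w\|\le\theta$. The minimizer of $\|\hat b\|_1+\mu^{-1/2}\|\hat e\|_1$ subject to $\|A\hat b+\hat e-y\|\le\theta$ satisfies $\|\hat b-b\|\le C_0\theta$.*

With $J=\lceil Ck\log n\rceil$, the lemma covers all $k$-sparse vectors with probability at least $1-\zeta$. If $J\ge n$, we first pad the vectors with zeros to length $2J$.

### 5.2 Proof of Theorem 1

Fix an odd $d\ge1+15/\delta$ and $\zeta:=\alpha/1000$. Set

$$\eta:=\frac{\gamma^7\epsilon}{240C_0},\qquad\eta_1:=\frac{12\eta}{\gamma^4},\qquad\theta:=\frac{5\eta_1}{\gamma^2},\qquad\tau_0:=\frac{\epsilon}{C_1\ell^{1+\delta}\log^{C_2}(2\ell/\epsilon)}.$$

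Here $C_2$ is the exponent of $K$ in the bound on $\eta$ in Lemma 4. We have $\frac{14}{d-1}+\frac1d\le\delta$ and $\log(1/\tau_0)=\mathcal O(\log(2\ell/\epsilon)+\log C_1)$. Hence, for a large constant $C_1$, Lemmas 4 and 5 apply with precision $\eta$ and noise level $\tau_0$. We prove the theorem for $\tau\le\alpha\tau_0/12$.

**The queries.** Sample $G$ and $a^{(1)},\dots,a^{(J)}$ as in Lemma 6. Let $G_j$ be $G$ with the row $a^{(j)}$ appended. Put

$$b^{(i)}:=\beta^{(i)}/\|G\beta^{(i)}\|,\qquad u^{(i)}:=Gb^{(i)}.$$

The query $G^\top x$ to $\mathcal B$ acts as the query $x$ to the unit vectors $u^{(i)}$. We run the counting scheme on these vectors. In the same way, for each *block* $j\in[J]$, we run the detection scheme on the normalized vectors $G_j\beta^{(i)}$.

Each block gets $q_0$ queries, and the counting scheme gets between $Jq_0$ and $2Jq_0$. We take the least $q_0$ allowed by Lemmas 4 and 5. The total number of queries is

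$$\mathcal O\big(\ell(k\log n+\ell)\,\tau_0^{-1}\log^{2d}(1/\tau_0)\big),$$

as required. The decoder is Algorithm 1, which runs in polynomial time.

---

**Algorithm 1:** Robust approximate recovery

1. Decode the counting scheme. Decode each block $j$ to get a set $\mathcal S_j$.
2. For each vector $\hat u$ returned by the counting scheme:
   - In each block $j$, look for $(o',o'')\in\mathcal S_j$ with $o'\in\mathbb R^d\setminus\{0\}$ and $\big\|o'/\|o'\|-\hat u\big\|\le2\eta_1$. If there is one, *record* $t_j:=o''/\|o'\|$. Otherwise set $t_j:=0$.
   - If more than $\alpha J/2$ blocks have no record, discard $\hat u$.
   - Otherwise solve the program of Lemma 7 with rows $a^{(j)}/\sqrt J$, data $t_j/\sqrt J$ and parameter $\theta$. Keep the $k$ entries of $\hat b$ of largest magnitude, normalize, and output the result.

---

**Good blocks.** Call a block *good* if (7) holds for $a^{(j)}$, the event of Lemma 5 holds, and at most $\tau_0q_0$ of its responses are flipped. By Markov's inequality, at most $\alpha J/4$ blocks violate one of the first two conditions, except with probability $8\zeta/\alpha$. So with probability at least $0.98$, this holds together with (6) and the events of Lemmas 4 and 7. Call this event $\mathcal E$. It does not depend on the adversary.

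There are at most $3\tau Jq_0\le\alpha\tau_0Jq_0/4$ flips. Thus the counting scheme is within its noise budget, and at most $\alpha J/4$ blocks exceed theirs. On $\mathcal E$, all but $\alpha J/2$ blocks are good, and the counting decoder succeeds with probability at least $1-\zeta$. Assume it does. Fix one of its outputs $\hat u$, and let $i$ be the index that the injection assigns to it.

**Records in good blocks are accurate.** Let $j$ be good, and let $o=(o',o'')\in\mathcal S_j$ be within $\eta$ of $w/\|w\|$, where

$$w:=G_jb^{(i')}=\big(u^{(i')},\langle a^{(j)},b^{(i')}\rangle\big).$$

By Lemma 5, every $o\in\mathcal S_j$ has such an index $i'$. By (6) and (7), $\|w\|\le2\gamma^{-2}$. So the first $d$ coordinates of $w/\|w\|$ have norm $1/\|w\|\ge\gamma^2/2$, and $\|o'\|\ge\gamma^2/4$. It follows that

$$\Big\|\frac{o}{\|o'\|}-w\Big\|\le\frac{\eta}{\|o'\|}+\Big|\frac1{\|o'\|}-\|w\|\Big|\le\frac{4\eta}{\gamma^2}+\frac{8\eta}{\gamma^4}\le\eta_1. \tag{8}$$

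If $o$ produces the record for $\hat u$, then $\|u^{(i')}-u^{(i)}\|\le\eta_1+2\eta_1+\eta\le4\eta_1$. By (6), $\|b^{(i')}-b^{(i)}\|\le4\eta_1/\gamma$. Then (7) and (8) give

$$|t_j-\langle a^{(j)},b^{(i)}\rangle|\le\eta_1+4\eta_1/\gamma^2\le\theta .$$

**Every output is correct.** If $\hat u$ is not discarded, the last inequality holds for all but $\alpha J$ indices $j$. Lemma 7 gives $\|\hat b-b^{(i)}\|\le C_0\theta$. Keeping the $k$ largest entries at most doubles the error. We have $\|b^{(i)}\|\ge\gamma$, and for non-zero vectors

$$\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|. \tag{9}$$

So the output is within $4C_0\theta/\gamma=\epsilon$ of $\beta^{(i)}$.

**Every unmasked vector is recovered.** Let $\beta^{(i)}$ not be $\epsilon$-masked. On $\mathcal P$, the matrix $G$ and every $G_j$ with $j$ good change norms by a factor between $\gamma$ and $2/\gamma$. By (9), under each of these matrices the normalized images of $\beta^{(i)}$ and $-\beta^{(i')}$ are at distance at least $\gamma^2\epsilon/4>\eta$, for every $i'$. Hence the image of $\beta^{(i)}$ is never $\eta$-masked.

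It follows that the counting scheme assigns some $\hat u$ to $i$. By Lemma 5 and (8) with $i'=i$, every good block has a record for this $\hat u$, so it is not discarded. Thus Problem 1 is solved with probability at least $0.98(1-\zeta)>0.9$.

**Amplification.** Suppose no vector is $\epsilon$-masked. Run $\mathcal O(\log n)$ independent copies with precision $\epsilon/3$ and noise level $10\tau$, which only changes the constant $C$. At most a tenth of the copies exceed their noise budget. Apply the Chernoff bound first to the events $\mathcal E$ and then to the decoders' random bits. With probability at least $1-1/n$, more than half of the copies succeed.

Output a list of $\ell$ vectors that can be matched within distance $2\epsilon/3$ to more than half of the lists. Every correct list qualifies, and every qualifying list is within $2\epsilon/3$ of a correct one. $\square$

## 6 Converse bounds

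We place families from $\mathbb R^D$, $D\le k$, in the first $D$ coordinates. A query that vanishes on these coordinates carries no information and is ignored.

**Lemma 8** (Simulation). *Let $\mathcal B$ be a possibly random family in $\mathbb R^D$. Let $f^*(x):=\ell\,\mathbf E_\beta\,\mathrm{sign}\langle x,\beta\rangle$ for some fixed distribution of $\beta$. Put $A:=\mathbf E|f(g)-f^*(g)|$, where the mean is over $\mathcal B$ and a standard Gaussian $g$. Let $O$ be a uniformly random rotation, and run any non-adaptive algorithm on $O\mathcal B$. Then, with probability at least $1-A/(2\ell\tau)$, the adversary can make the responses equal to a sequence $y^*$ whose entries, given $\mathcal B$, $O$ and the queries, are independent with means $f^*(O^\top x)/\ell$.*

*Proof.* For each query $x$, the adversary couples the clean response with the corresponding entry of $y^*$ so that they differ with probability $|f(O^\top x)-f^*(O^\top x)|/(2\ell)$. The direction of $O^\top x$ is uniform, so the expected number of differences is at most $qA/(2\ell)$. Markov's inequality gives the claim. $\square$

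### 6.1 Proof of Theorem 2

(a) Let $\mathcal B_0$ consist of $\ell$ copies of a unit vector in $\mathbb R^2$. Obtain $\mathcal B_1$ by turning one copy through the angle $4\epsilon$. No output is valid for both families. Apply Lemma 8 to $\mathcal B_1$, with $f^*$ the function of $\mathcal B_0$, so that $A=8\epsilon/\pi$. If $\tau\ge100\epsilon/\ell$, the simulation succeeds with probability at least $0.9$. The two average success probabilities then sum to at most $1.1<4/3$, a contradiction.

For adaptive algorithms, let $T:=\lceil1/(10\epsilon)\rceil\le\ell$. Let $\mathcal B_0$ have its vectors at the angles $10j\epsilon$, $0\le j<T$, with each angle used at least once. Obtain $\mathcal B_1$ by turning one vector at a uniformly random position through $4\epsilon$. Any query separates the old and the new vector for at most one of the $T$ positions.

The adversary can imitate $\mathcal B_0$ under $\mathcal B_1$ online, using the same coupling. The imitated transcript is independent of the chosen position. So the expected number of flips is at most $q/(T\ell)\le10\epsilon q/\ell$, and we conclude as before.

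(b) Take coplanar unit vectors $v_0,v_1,v_2\in\mathbb R^k$ with sum zero. Let $\ell-1$ members of the family be copies of them, each used at least $\ell/6$ times. By a volume argument, there are $100^{k-1}$ unit vectors within $\mathcal O(\epsilon)$ of $v_0$ at pairwise distance more than $4\epsilon$. Choose the last member $w$ uniformly among them. No output is valid for two different choices of $w$.

Rotate the family at random and reveal the rotation to the decoder. Almost surely, each response equals $1$ with probability in $[1/6,5/6]$. A query separates $w$ from $v_0$ with probability $\mathcal O(\epsilon)$, and in that case replacing $w$ by $v_0$ changes the response probability by $1/\ell$. The mean Kullback–Leibler divergence per query is therefore $\mathcal O(\epsilon/\ell^2)$. Fano's inequality gives $q\epsilon/\ell^2=\Omega(k)$. $\square$

### 6.2 Proof of Theorem 3

We need a smooth version of the sign function. For $\lambda\in(0,1)$, let

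$$\kappa(\xi):=\frac{e^{-\lambda|\xi|}-e^{-|\xi|/\lambda}}{\pi\xi},\qquad\Phi(t):=\int_{\mathbb R}\kappa(\xi)\sin(\xi t)\,d\xi=\frac2\pi\Big(\arctan\frac t\lambda-\arctan\lambda t\Big).$$

The function $\Phi$ is odd, and $0\le\Phi(t)\le1$ for $t>0$. Frullani's integral and the bound $\arctan x\le\sqrt x$ give

$$\int|\kappa|=\frac4\pi\ln\frac1\lambda,\qquad|\mathrm{sign}(t)-\Phi(t)|\le\sqrt\lambda\,\big(|t|^{1/2}+|t|^{-1/2}\big)\quad(t\ne0). \tag{10}$$

For a prime $s$, identify $\mathbb F_s$ with $\{0,\dots,s-1\}$. For a function $\varphi$ on $\mathbb F_s^m$, let $\|\hat\varphi\|_1$ be the sum of the absolute values of its Fourier coefficients. Summing geometric series shows that $y\mapsto e^{\mathrm i\langle\xi,y\rangle}$ has norm at most $(C\log s)^m$ for every $\xi\in\mathbb R^m$, where $C$ is an absolute constant.

**The family.** Fix a prime $s>2^9$ with $(C\log s)^8\le s^{\delta/2}$. Set

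$$\epsilon_0:=\frac1{8s},\qquad m_1:=\lceil\log_s\ell\rceil,\qquad m:=8m_1,\qquad h:=\frac{8\epsilon}{\sqrt m}.$$

For $y\in\mathbb F_s^m$, let $\beta_y\in\mathbb R^{m+1}$ be the unit vector in the direction $(1,hy)$. Note that $\|hy\|\le1$, and that $m+1\le\log\ell\le k$ for large $\ell$.

Let $X\subseteq\mathbb F_s^{m_1}$ consist of the base-$s$ expansions of $0,\dots,\ell-1$. It is a disjoint union of at most $sm_1$ affine subspaces. For a uniformly random matrix $\Pi\in\mathbb F_s^{m\times m_1}$ and vector $z\in\mathbb F_s^m$, take

$$\mathcal B:=\{\beta_{\Pi x+z}:x\in X\}.$$

Let $f^*$ correspond to $\beta_y$ with $y$ uniform in $\mathbb F_s^m$.

**Bounding $A$.** For $\psi\ne0$, the vector $\Pi^\top\psi$ is uniform. The sum of a uniformly random character over an affine subspace has mean absolute value $1$. Expanding $\varphi$ in characters therefore gives

$$\mathbf E\,\Big|\sum_{x\in X}\varphi(\Pi x+z)-\ell\,\mathbf E_y\varphi(y)\Big|\le sm_1\|\hat\varphi\|_1. \tag{11}$$

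Write $g=(g_0,g')$, $t:=g_0/h$ and $W:=s\|g'\|_1$. Then $\mathrm{sign}\langle g,\beta_y\rangle=\mathrm{sign}(t+\langle g',y\rangle)$, so $f(g)=f^*(g)$ whenever $|t|>W$.

Take $\lambda:=\ell^{-2}$ and $\varphi(y):=\Phi(t+\langle g',y\rangle)$. By (10) and the choice of $s$, we have $\|\hat\varphi\|_1=\mathcal O((s\ell)^{\delta/2}\log\ell)$. Each point $\Pi x+z$ is uniform, so (10) and (11) yield

$$\mathbf E_{\Pi,z}|f(g)-f^*(g)|\le sm_1\|\hat\varphi\|_1+2\,\mathbf E_y\big[\,|t+\langle g',y\rangle|^{1/2}+|t+\langle g',y\rangle|^{-1/2}\big].$$

The integral of the last term over $|t|\le W$ is $\mathcal O(1+W^2)$. The density of $t$ is at most $h$, and $\mathbf EW^2\le s^2m^2$. Hence $A=\mathcal O(\epsilon\ell^{\delta/2}\log^3\ell)$, with a constant depending on $\delta$. The simulation of Lemma 8 thus fails with probability $\mathcal O(\ell^{-\delta/2}\log^3\ell)$.

**No vector is found.** Given $O$, the output computed from $y^*$ is independent of $(\Pi,z)$. Suppose $y$ and $y'$ differ in at least $m/2$ positions. Since $\|hy\|,\|hy'\|\le1$, the sine of the angle between $\beta_y$ and $\beta_{y'}$ is at least $h\|y-y'\|/2>2\epsilon$.

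So all $y$ for which $O\beta_y$ is within $\epsilon$ of a given vector agree with one fixed word in more than $m/2$ positions. A uniform $y$ does so with probability at most $2^ms^{-m/2}\le\ell^{-3}$. By the union bound, some output is within $\epsilon$ of some unknown vector with probability at most $1/\ell$.

The two probabilities sum to at most $\ell^{-\delta/3}$ for large $\ell$. By averaging, the same bound holds for some fixed $O$, $\Pi$ and $z$. $\square$

## 7 Conclusion

We determined the noise threshold of non-adaptive approximate recovery to be $(\epsilon/\ell)^{1+o(1)}$ and approached it in polynomial time. This answers the question of [17], up to the unavoidable exception of masked vectors.

Our constants grow quickly as $\delta\to0$, and we do not know whether the factor $\ell^\delta$ can be replaced by a polylogarithmic one. The term $\ell^3/\epsilon$ in the query complexity comes only from the multiplicities, and it may not be optimal when $k\ll\ell$. It also remains open how much adaptivity helps when $\epsilon\ll1/\ell$.

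## A Supplementary Material

### A.1 Proof of Lemma 1

Take $\kappa$ and $\Phi$ from Sec. 6.2 with $\lambda:=(24d\ell)^{-2}R^{-1}$. Let $\kappa_0(\xi):=\frac12\mathrm{sign}(\xi)e^{-|\xi|}$. Then $\int|\kappa_0|=1$ and $\int\kappa_0(\xi)\sin(\xi t)\,d\xi=t/(1+t^2)$.

For odd $m\le d$, consider the signed density

$$\varkappa_m(g):=(-1)^{(m-1)/2}\,\kappa_0(g_1)\prod_{j=2}^m\kappa(g_j),\qquad g\in\mathbb R^m .$$

All its factors are odd. Taking the imaginary part of its Fourier transform gives

$$\int\varkappa_m(g)\sin(t\langle g,z\rangle)\,dg=\frac{tz_1}{1+t^2z_1^2}\prod_{j=2}^m\Phi(tz_j).$$

For $x\ne0$ we have $\mathrm{sign}(x)=\frac2\pi\int_0^\infty\frac{\sin(tx)}t\,dt$, and the truncated integrals are uniformly bounded. Let $z$ have non-zero entries. Fubini's theorem and dominated convergence give

$$\int\varkappa_m(g)\,\mathrm{sign}\langle g,z\rangle\,dg=\frac2\pi\int_0^\infty\frac{z_1}{1+t^2z_1^2}\prod_{j=2}^m\Phi(tz_j)\,dt=\prod_{j=1}^m\mathrm{sign}(z_j)\cdot\mathbf E\prod_{j=2}^m\Phi\Big(Y\Big|\frac{z_j}{z_1}\Big|\Big),$$

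where $Y$ has density $2/(\pi(1+y^2))$ on $(0,\infty)$. Since $\mathbf EY^{1/2}=\mathbf EY^{-1/2}=\sqrt2$, inequality (10) shows that for $R$-balanced $z$ the last expectation is within $3d\sqrt{\lambda R}=1/(8\ell)$ of $1$.

Next, for $z\in\mathbb R^d$ with non-zero entries,

$$\chi(z)=2^{1-d}\sum_{S\subseteq[d],\ |S|\text{ odd}}\ \prod_{j\in S}\mathrm{sign}(z_j).$$

Place $\varkappa_{|S|}$ on the coordinate subspace $\mathbb R^S$ and average over the $2^{d-1}$ odd sets $S$. The resulting signed measure has total variation $1\le V\le(\frac4\pi\ln\frac1\lambda)^{r}$. Sample $g$ from its normalized absolute value, and let $\sigma$ be its sign at $g$. Then

$$\big|V\,\mathbf E[\sigma\,\mathrm{sign}\langle g,z\rangle]-\chi(z)\big|\le\frac1{8\ell}\quad\text{for all $R$-balanced }z.$$

For a class of sets of VC dimension $D$, the expected uniform deviation of the empirical frequencies of $N$ samples is $\mathcal O(\sqrt{D/N})$ [18, Sec. 8.3]. Apply this to the half-spaces $\{g:\langle g,z\rangle\ge0\}$, separately for each value of $\sigma$. For $N\ge C\ell^2V^2$, with probability at least $1-\zeta$, replacing the mean by the sample average adds an error of at most $1/(8\ell)$ for all $z$. $\square$

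### A.2 Proof of Lemma 5

Let $H_d$ be the probabilists' Hermite polynomial of degree $d$, and let $g$ be a standard Gaussian vector in $\mathbb R^{d+1}$. For a unit vector $o$ and $w\ne0$, we use the standard identity

$$\mathbf E\big[H_d(\langle g,o\rangle)\,\mathrm{sign}\langle g,w\rangle\big]=a_d\,\langle o,w/\|w\|\rangle^d,\qquad a_d:=\sqrt{2/\pi}\,H_{d-1}(0).$$

Here $a_d\ne0$ because $d$ is odd.

Let $\rho:=C'\ell\tau$ for a large constant $C'$, and let $\vartheta_0:=(8\ell)^{1/d}\rho$. The assumption on $\eta$ gives $2\rho\le2\vartheta_0\le\eta\le1$. Apply the identity to $Lw$, where $L:=I-(1-\rho)oo^\top$, and change variables from $g$ to $Lg$. If $\vartheta$ is the angle between $o$ and $w$, we obtain

$$\mathbf E\big[\psi(\langle g,o\rangle)\,\mathrm{sign}\langle g,w\rangle\big]=\phi(\vartheta):=\Big(\frac{\rho\cos\vartheta}{\sqrt{\rho^2\cos^2\vartheta+\sin^2\vartheta}}\Big)^d,$$

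where

$$\psi(t):=\frac{H_d(t/\rho)}{a_d\,\rho}\exp\Big(-\frac{(1-\rho^2)t^2}{2\rho^2}\Big).$$

We have $|\psi|=\mathcal O(1/\rho)$ and $\mathbf E\,\psi(\langle g,o\rangle)^2=\mathcal O(1/\rho)$. The function $\phi$ has the sign of $\cos\vartheta$. For a small constant $c\le1$, it satisfies

$$\phi(\vartheta)\ge\tfrac34\ \text{ for }\vartheta\le c\rho,\qquad|\phi(\vartheta)|\le(\rho/\vartheta_0)^d=\tfrac1{8\ell}\ \text{ for }\vartheta_0\le\vartheta\le\pi-\vartheta_0 .$$

Fix a net of the unit sphere with angular radius $c\rho$ and size $\mathcal O(\rho^{-d})$. Let $y_1,\dots,y_q$ be the responses to the Gaussian queries $g^{(1)},\dots,g^{(q)}$. For each $o$ in the net, compute

$$E(o):=\frac\ell q\sum_{\nu=1}^q\psi(\langle g^{(\nu)},o\rangle)\,y_\nu,$$

and let $\mathcal S:=\{o:E(o)\ge3/8\}$.

For clean responses, $E(o)$ has mean $\sum_i\phi(\vartheta_i)$, where $\vartheta_i$ is the angle between $o$ and the $i$-th vector. By Bernstein's inequality, it deviates from this mean by more than $1/16$ with probability at most $2\exp(-\Omega(q\rho/\ell^2))$. By the choice of $q$, with probability at least $1-\zeta$ this happens at no point of the net. The flips change $E(o)$ by $\mathcal O(\ell\tau/\rho)$, which is at most $1/16$ for large $C'$.

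If all $\vartheta_i>\vartheta_0$, the mean is at most $1/8$. Then $E(o)\le1/4$ and $o\notin\mathcal S$, which proves the first claim.

Now let a vector not be $\eta$-masked, and let $o$ be a net point within angle $c\rho$ of it. No vector of the family is within angle $\vartheta_0$ of $-o$, since $c\rho+\vartheta_0\le\eta$. So the mean is at least $3/4-1/8$, and $E(o)\ge1/2$. This proves the second claim. $\square$
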